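# Depth-Stable Rescale Equivariant Chains Need Quadratic Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Scale Equivariant Graph Metanetworks (ScaleGMNs) are built from *rescale equivariant* blocks, whose output is multiplied by the product of the multipliers of their inputs. For $n$ inputs in $\mathbb R^d$, the original block is an outer product with $d^n$ channels. *How few channels can carry a product of signs when $n$ is unbounded?*

We study this question for *chains*, which read one unit vector per step, as forward message passing does along a path. A family of chains is *depth-stable* if its output stays away from zero and its sensitivity to inputs and to earlier states stays bounded, uniformly in $n$. We prove that the least width of such a family is $\Theta(d^2)$, when the stability constant may depend on $d$. The lower bound holds for arbitrary continuous, untied steps.

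Two natural restrictions raise the optimum to exactly the Hurwitz–Radon dimension, about $2^{d/2}$: making each step linear in the state, or making it non-expansive. If a total expansion of $1+\varepsilon$ is allowed, then $O(\varepsilon^{-2}d^2\log d)$ channels suffice. The lower bounds transfer to forward ScaleGMNs that must tell a sufficiently deep, bias-free tanh CNN from its negative.

## 1 Introduction

A metanetwork takes the parameters of another network as its input. Many different parameter vectors describe the same function. With a tanh or sine activation, for example, the bias and all the weights of a hidden neuron can be negated at no cost. Kalogeropoulos, Bouritsas and Panagakis [1] designed ScaleGMN to respect such symmetries. Their new ingredient is a block satisfying

$$g(q_1x_1,\dots,q_nx_n)=q_1\cdots q_n\,g(x_1,\dots,x_n).\tag{1}$$

They realise it with an outer product, or more cheaply with a Hadamard product. They leave open which functions these blocks express.

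Each message uses (1) with only two inputs, but message passing composes the blocks. In a bias-free convolutional network, a signal that has crossed $n$ layers along a path is odd in each of the $n$ kernels. Sign invariant features determine each kernel up to sign. Only this signal records the product of the signs, which distinguishes the network from its negative.

The forward pass carries this information, but its receptive field grows with depth. *Can a hidden state of fixed size do the same at every depth, without vanishing or becoming arbitrarily sensitive?* We show that it can, and we determine the size needed.

- **Single blocks.** We characterise what a block expresses when it is combined with continuous invariant gates. Hadamard products need exactly $n(d-1)+1$ channels to be universal, and $\Omega(d^n)$ channels to have bounded condition number.
- **Construction.** There are depth-stable chains of width at most $d^2/2+3$. Their states are compressed pure spinors.
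- **Main lower bound.** For $d\ge21$, every depth-stable family has width at least $(d-3)(d-9)/4$.
- **Exponential separations.** Linear chains need the Hurwitz–Radon dimension just to avoid zeros at all depths. Depth-stable non-expansive chains need it too, even if they are nonlinear.

## 2 Related work

**Metanetworks.** The theory in [1] proves equivariance and the simulation of forward and backward passes. Dayan, Eitan and Maron [2] develop a universality theory for permutation equivariant metanetworks on a fixed input architecture. They explicitly leave out scale equivariant models.

**Sign equivariance.** Lim et al. [3] show that linear maps and invariant gates generate all sign equivariant polynomials. Proposition 4.1 is an elementary extension of this principle. Compression by a generic projection is Whitney's idea, used for invariant learning in [4]. The poor behaviour of Hadamard sketches on high-order tensors is familiar from [5], and isometric recurrences are a standard remedy for unstable depth [6].

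**Nonsingular maps.** Maps without zeros that are odd in two arguments are a classical subject; see [7]. Polynomial multiplication gives width $n(d-1)+1$. Hurwitz–Radon matrices give a width that is independent of $n$ but exponential in $d$. They are optimal if a step must be invertible on the *whole* state space [8, 9], which a chain need not be.

The published lower bounds we know of that apply to chains are linear in $d$. Two inputs already force $2d-O(\log d)$ channels [10]. The mod 2 criterion of [11, Theorem 1.2] cannot certify more than $2d$, for any $n$.

Our proofs also use Ramsey's theorem to produce idempotents, as in automata theory, and the group inside a compact semigroup [12]. The minimal-rank argument comes from the theory of matrix semigroups [13]. Lemma A.2 is a variant of known results on large subgroups of $SO(N)$ [14].

## 3 Notation and Preliminaries

**Notation.** Norms are Euclidean, and $\mathbb S$ is the unit sphere of $\mathbb R^d$. The *Hurwitz–Radon dimension* is

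$$a(d)=2^{\#\{0<s<d\;:\;s\equiv0,1,2,4\ (\mathrm{mod}\ 8)\}},\qquad 2^{d/2-1}\le a(d)\le 2^{(d+1)/2}.$$

**Fact 3.1** (Adams [8]). *If $D\ge1$ and there is a continuous odd map $\mathbb S\to GL_D(\mathbb R)$, then $a(d)$ divides $D$.*

Indeed, such a map trivialises $D\xi$, where $\xi$ is the tautological line bundle on $\mathbb{RP}^{d-1}$. The class $\xi-1$ has order $a(d)$ in real K-theory.

**Fact 3.2** (Clifford modules [15]). *There is a linear map $A:\mathbb R^d\to\mathbb R^{a(d)\times a(d)}$ such that $A(e)$ is orthogonal for all $e\in\mathbb S$. The group $\mathrm{Spin}(N)$ has a real representation of dimension $a(N)$ in which $-1$ acts as $-I$.*

**Blocks and gates.** Fix scaling groups $D_1,\dots,D_n\le\mathbb R^\times$ and a set $J\subseteq\{1,\dots,n\}$. A continuous map on $(\mathbb R^d\setminus\{0\})^n$ has *type $J$* if scaling each $x_i$ by $q_i\in D_i$ multiplies it by $\prod_{i\in J}q_i$. Singletons give the scale equivariant outputs of [1], and the full set gives (1). A *gate* is a scalar function of type $\emptyset$, that is, any continuous invariant.

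## 4 Lossless rescale equivariant blocks

Once gates are available, only the zeros of a block limit what it expresses. All proofs are in Appendix A.

**Proposition 4.1.** *Let $\Phi=(\Phi_1,\dots,\Phi_r)$ have type $J$. The locally uniform limits of sums $\sum_k\rho_k\Phi_k$, with gates $\rho_k$, are exactly the scalar functions of type $J$ that vanish wherever $\Phi=0$.*

We therefore call $\Phi$ *lossless* if it has no zero. For positive scalings, the single channel $\prod_i\|x_i\|$ is lossless. When the groups contain $-1$, norms can be factored out in the same way, and what remains is a map on $\mathbb S^n$ that is odd in each argument. We study this case from now on.

**Proposition 4.2.** *A lossless Hadamard block $\Phi=\Gamma_1x_1\odot\dots\odot\Gamma_nx_n$ with $r$ channels exists if and only if $r\ge n(d-1)+1$. Every such block satisfies*

$$\max_{\mathbb S^n}\|\Phi\|\big/\min_{\mathbb S^n}\|\Phi\|\ \ge\ \sqrt{d^n/r}.$$

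A well-conditioned Hadamard block thus saves at most a constant factor over the outer product.

## 5 Rescale Equivariant Chains

**Setting.** A *chain* of length $n$ and width $r$ reads $e_1,\dots,e_n\in\mathbb S$ and computes

$$h_1=F_1(e_1),\qquad h_\ell=F_\ell(h_{\ell-1},e_\ell)\in\mathbb R^r.$$

Each $F_\ell$ is continuous and odd in each argument. The chain is *linear* if $F_\ell(h,e)=A_\ell(e)h$ for $\ell\ge2$, where $A_\ell$ may be nonlinear in $e$.

Let $X_\ell$ be the set of reachable values of $h_\ell$. It is compact and symmetric. Fixing $e_{i+1},\dots,e_j$ defines an odd map $X_i\to X_j$, which we call a *transition*. For $K\ge1$, the chain is **$K$-stable** if:

- **(S1)** each $h_\ell$ is $K$-Lipschitz in $e_\ell$ when the earlier inputs are fixed;
- **(S2)** every transition is $K$-Lipschitz;
- **(S3)** $\|h_n\|\ge1/K$ for all inputs.

A *depth-stable family* consists of $K$-stable chains of every length, with a common width and a common $K$.

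**Main idea.** A long stable chain cannot keep doing new things, so in the limit it contains a compact group. Oddness forces this group to have a large simple factor, and the cheapest one is a spin group. The smallest orbits of a spin group on which $-1$ acts nontrivially have quadratic dimension. One such orbit gives the construction.

**Challenge 1: linear steps.** Outer products and Hadamard products are linear in the vertex state. Without state-dependent gates, they need exponential width to be lossless at all depths. No stability assumption is needed for this.

**Theorem 5.1.** *If $r<a(d)$, every linear chain of width $r$ and length $n\ge2^r$ has $h_n=0$ for some inputs. At width $a(d)$, there are $1$-stable linear chains of every length.*

**Challenge 2: compressing the state.** A nonlinear step can decode a compressed state, act on it and compress it again. The distortion of the encoding is then paid once and does not accumulate.

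**Theorem 5.2.** *Let $d\ge2$ and $m=\lceil d/2\rceil$.*

*(a) For some $K=K(d)$, there are $K$-stable chains of every length with width $2m^2-2m+3\le d^2/2+3$.*

*(b) For $0<\varepsilon\le1$, there are $(1+\varepsilon)$-stable chains of every length with width at most $C\varepsilon^{-2}d^2\log d$, where $C$ is an absolute constant.*

*In both cases, all steps $\ell\ge2$ use the same function.*

**Optimality.** The following is our main result.

**Theorem 5.3.** *For all $d,r,K$ there is an $n_0$ such that every $K$-stable chain of width $r$ and length at least $n_0$ satisfies the following.*

*(a) If $d\ge21$, then $r\ge(d-3)(d-9)/4$. If also $d\equiv1\pmod 8$, then $r\ge d(d-6)/4$.*

*(b) If all transitions are $1$-Lipschitz, then $r\ge a(d)$.*

The least width of a depth-stable family is therefore $\Theta(d^2)$. For a prescribed constant $K$, it is exactly $a(d)$ when $K=1$. For each fixed $K>1$, it lies between $\Omega(d^2)$ and $O(d^2\log d)$.

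## 6 Consequences for ScaleGMN

**Input networks.** Consider bias-free CNNs with one input channel, $n$ hidden tanh layers of $w\ge1$ channels, and one linear output channel. Kernels have $d$ entries. As in [1, Appendix A.3], channels are vertices and kernels are edge features.

For $e_1,\dots,e_{n+1}\in\mathbb S$, define a network $\theta$ as follows.

- Every kernel of the first layer is $e_1$, and every kernel of the last layer is $e_{n+1}$.
- In layer $\ell$, for $2\le\ell\le n$, channel $i$ feeds channel $i$ through $e_\ell$. The other kernels are zero.

Let $\theta^-$ be $\theta$ with $e_{n+1}$ negated. The two networks compute opposite functions. These functions are nonzero on images as large as the receptive field, because the derivative at zero is convolution with $\pm w\,e_{n+1}*\dots*e_1\ne0$.

**Proposition 6.1.** *Take a forward, sign equivariant ScaleGMN with continuous components, sum aggregation, vertex dimension $r$, any edge dimension, and $n+s$ iterations, where $s\ge1$. Let $h_\ell$ list the representations of a vertex of layer $\ell$ at iterations $\ell,\dots,\ell+s-1$.*

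*Then $h_1,\dots,h_n$ are the states of a chain of width $rs$. The final vertex representations of $\theta$ and $\theta^-$ can differ only at the output vertex. There they equal $G(h_n,e_{n+1})$ and $G(-h_n,e_{n+1})$, for a function $G$ determined by the model.*

**Corollary 6.2.** *Consider the models of Proposition 6.1.*

*(a) Fix $d\ge21$, $K\ge1$, $\varepsilon>0$, and $r,s$ with $rs<(d-3)(d-9)/4$, and let $n$ be sufficiently large. Suppose that (S1) and (S2) hold and that $G$ is $K$-Lipschitz in its first argument. Then, for some $\theta$, the final vertex representations of $\theta$ and $\theta^-$ differ by at most $\varepsilon$.*

*(b) If $s=1$, the chain is linear, $r<a(d)$ and $n\ge2^r$, then for some $\theta$ they coincide.*

The table gives the depth-stable chain widths for two common kernel sizes.

| Kernel | $d$ | Lower bound | Construction | Linear or non-expansive (exact) |
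|---|---|---|---|---|
| $5\times5$ | 25 | 119 | 315 | 4,096 |
| $7\times7$ | 49 | 527 | 1,203 | 16,777,216 |

**Limitations.** The threshold $n_0$ comes from compactness and is not explicit, so our lower bounds for chains do not constrain the shallow experiments of [1]. The application assumes forward message passing and zero biases. The constructions use exact continuous functions rather than finite MLPs. They carry a sign along a chain, and we do not claim that they separate general multi-channel CNNs.

## 7 Conclusion

The $d^n$ channels of the outer product can be replaced by a depth-stable chain with $O(d^2)$ channels, and no depth-stable family improves on this order. The saving requires both a nonlinear dependence on the state and some tolerance for expansion. Three questions remain open: the leading constant, the logarithm at fixed $K$, and the optimal width of lossless nonlinear chains without stability.

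## A Deferred Proofs

### A.1 Single blocks

**Proof of Proposition 4.1.** Limits of the stated sums have type $J$ and vanish wherever $\Phi$ does. Conversely, let $g$ have these two properties. Put $N=\prod_{i\in J}\|x_i\|$ and

$$\rho_k=\frac{g\,\Phi_k}{\|\Phi\|^2+\delta N^2},\qquad\delta>0.$$

The numerator and denominator both scale by $\prod_{i\in J}q_i^2$, so $\rho_k$ is a gate. The error is

$$\Big|g-\sum_k\rho_k\Phi_k\Big|=\frac{|g|\,\delta N^2}{\|\Phi\|^2+\delta N^2}.$$

It decreases pointwise to zero as $\delta\downarrow0$. Dini's theorem makes the convergence uniform on compact sets. ∎

**Proof of Proposition 4.2.** Write $\Phi_k=\prod_i\langle\gamma_{ki},x_i\rangle$. Suppose $r\le n(d-1)$. Distribute the channels among the inputs, at most $d-1$ to each. Choosing $x_i\in\mathbb S$ orthogonal to $\gamma_{ki}$ for all of its channels $k$ gives $\Phi=0$.

Suppose $r>n(d-1)$. Take $\gamma_{ki}=(1,k,\dots,k^{d-1})$. Each nonzero $x_i$ annihilates at most $d-1$ channels, so some channel survives.

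Finally, let $c_k=\prod_i\|\gamma_{ki}\|$. Then $\max\|\Phi\|\ge\max_kc_k$. For independent uniform inputs,

$$\min\|\Phi\|^2\le\mathbb E\|\Phi\|^2=d^{-n}\sum_kc_k^2\le rd^{-n}\max_kc_k^2.\qquad∎$$

### A.2 Linear chains

**Proof of Theorem 5.1.** We show, by induction on $j\le r$, that any $2^j-1$ consecutive matrices $A_\ell$ admit inputs for which their product has rank at most $r-j$. The case $j=0$ is the empty product.

Let $k=r-j\ge1$. Split a window of length $2^{j+1}-1$ into two windows of length $2^j-1$ and a middle matrix $A(e)$. By induction, the two outer products can be made equal to $U_1V_1$ and $U_2V_2$, with $U_i\in\mathbb R^{r\times k}$ and $V_i\in\mathbb R^{k\times r}$. The full product is

$$U_2\,\big(V_2A(e)U_1\big)\,V_1.$$

The bracket is a continuous odd family of $k\times k$ matrices. Since $0<k<a(d)$, Fact 3.1 makes it singular for some $e$. This completes the induction. Taking $j=r$ gives a zero product over steps $2,\dots,2^r$, and hence $h_n=0$.

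For the second claim, take $A$ from Fact 3.2 and a unit vector $v$. The chain $h_\ell=A(e_\ell)\cdots A(e_1)v$ is $1$-stable. ∎

### A.3 Compressed spinors

**Proof of Theorem 5.2.** Embed $\mathbb R^d$ in $\mathbb C^m=\mathbb R^{2m}$. Let $\Lambda=\bigoplus_k\Lambda^k$ be the exterior algebra of $\mathbb C^m$, with unit $\mathbf 1$. Let $c(e)$ be exterior multiplication by $e$ plus its adjoint. Then $c$ is real-linear, and $\|c(e)x\|=\|e\|\|x\|$.

We use the following standard facts [15, 16].

- The operators $c(e)$, for unit $e\in\mathbb C^m$, generate a copy $\Pi$ of $\mathrm{Pin}(2m)$. Up to sign, each element is a product of at most $2m$ generators.
- The stabiliser of $\mathbf 1$ contains $SU(m)$.
- The orbit $M=\Pi\mathbf 1$ consists of pure spinors. A pure spinor with nonzero scalar part $\lambda$ equals $\lambda\exp\omega$ for some $\omega\in\Lambda^2$.

Thus $M$ is a compact, symmetric, semialgebraic set of unit vectors. Its dimension is at most

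$$q=m(2m-1)-(m^2-1)=m^2-m+1.$$

Let $\Sigma$ be the closure of the set of directions $(x-y)/\|x-y\|$, for distinct $x,y\in M$. Taking $y=-x$ shows that $M\subseteq\Sigma$.

*From a projection to a chain.* Suppose a real-linear map $P:\Lambda\to\mathbb R^r$ satisfies $0<\alpha\le\|Pv\|\le\beta$ on $\Sigma$. Then $P$ is bi-Lipschitz on $M$. Extend its inverse to a continuous map $u:\mathbb R^r\to\Lambda$ by Tietze's theorem, and replace $u$ by its odd part. Define

$$F_1(e)=Pc(e)\mathbf 1,\qquad F(h,e)=Pc(e)u(h).$$

Then $h_\ell=Pc(e_\ell)\cdots c(e_1)\mathbf 1$. Every transition is an isometry conjugated by $P|_M$. So the chain is $K$-stable with $K=\max(\beta,\beta/\alpha,1/\alpha)$.

*Part (a).* The compact set $\Sigma$ is semialgebraic of dimension at most $2q$. For each $v\in\Sigma$, the equation $Pv=0$ imposes $r$ independent linear conditions on $P$. With $r=2q+1$, almost every $P$ therefore has no zero on $\Sigma$. Compactness gives $\alpha>0$.

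*Part (b).* We bound the covering numbers of $\Sigma$. Let $0<\delta\le1/2$. Approximating each generator separately gives a $\delta$-net of $\Pi$, in operator norm, whose size has logarithm $O(m^2\log(2m/\delta))$.

A $\delta^2$-net of $M$ determines all directions with $\|x-y\|>\delta$ up to $O(\delta)$. For the remaining directions, apply an element of $\Pi$ so that $y=\mathbf 1$, and put $t=\|x-\mathbf 1\|\le\delta$. Then $x=\lambda\exp\omega$, with $1/2\le|\lambda|\le1$ and $\|\omega\|\le2t\le1$.

In a suitable unitary basis, $\omega=\sum_js_j\,f_{2j-1}\wedge f_{2j}$ with $s_j\ge0$. The part of $x$ in degrees above two thus has squared norm at most

$$\prod_j(1+s_j^2)-1-\sum_js_j^2\ \le\ e^{\|\omega\|^2}-1-\|\omega\|^2\ \le\ \|\omega\|^4\ \le\ 16t^4.$$

So $(x-\mathbf 1)/t$ lies within $8\delta$ of the unit sphere of $\Lambda^0\oplus\Lambda^2$, a space of dimension $O(m^2)$. Combining a net of this sphere with the net of $\Pi$ covers the remaining directions.

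The logarithm of the $\delta$-covering number of $\Sigma$ is therefore $O(m^2\log(2m/\delta))$. By Dudley's inequality, its Gaussian width $W$ satisfies $W^2=O(d^2\log d)$. For any set of unit vectors with Gaussian width $W$, the matrix deviation inequality gives a linear map with $O((1+W^2)/\varepsilon^2)$ rows such that $1\le\|Pv\|\le1+\varepsilon$ on the set [17, Chapters 8–9]. ∎

### A.4 Stable chains

**Lemma A.1.** *Suppose that $K$-stable chains of width $r$ have unbounded length. Then a compact group $\Gamma$ acts continuously, by odd maps, on a nonempty symmetric set $Y\subset\mathbb R^r\setminus\{0\}$. There are a central involution $z\in\Gamma$ acting as $-\mathrm{id}$ and a continuous map $\varphi:\mathbb S\to\Gamma$ with $\varphi(-e)=z\varphi(e)$. If all transitions are $1$-Lipschitz, then $\Gamma$ acts by isometries.*

**Proof.** Applying (S1) to $\pm e_\ell$ gives $\|h_\ell\|\le K$. Applying (S2) to $\pm h_\ell$, together with (S3), gives $\|h_\ell\|\ge K^{-2}$.

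Let $B$ be the closed ball of radius $K$. Let $\mathcal L$ be the space of odd $K$-Lipschitz maps $B\to B$, which is compact in the uniform metric. Every transition extends to a member of $\mathcal L$: apply Kirszbraun's theorem, project onto $B$, and take the odd part. For $i<j$, let $\mathcal S_{ij}\subset\mathcal L$ consist of all extensions of all transitions $X_i\to X_j$. This set is closed, since the inputs range over a compact set.

Fix $e_*\in\mathbb S$. Let $\psi_{ij}(x,e)$ be the image of $x\in X_i$ under the transition with inputs $(e_*,\dots,e_*,e)$. It is odd in $e$, and (S1) and (S2) make it $2K$-Lipschitz. Extend it to a $2K$-Lipschitz map $B\times\mathbb S\to B$.

The tuples

$$\tau_{ij}=(X_i,X_j,\mathcal S_{ij},\psi_{ij})$$

lie in one compact metric space, with the Hausdorff metric on the first three entries and the uniform metric on the last. Partition this space into finitely many sets of diameter at most $1/\nu$. By Ramsey's theorem, a sufficiently long chain has indices $i<j<k$ for which $\tau_{ij},\tau_{jk},\tau_{ik}$ lie in the same part.

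Along a subsequence of $\nu\to\infty$, these three tuples converge to a common limit $(X,X',\mathcal S,\psi)$. We have $X=X'$, because $X_j$ is both the second entry of $\tau_{ij}$ and the first entry of $\tau_{jk}$. The set $X$ is symmetric and avoids zero. Each member of $\mathcal S$ maps $X$ into $X$.

Given $f,g\in\mathcal S$, approximate them by $f_\nu\in\mathcal S_{jk}$ and $g_\nu\in\mathcal S_{ij}$. On $X_i$, the composite $f_\nu g_\nu$ agrees with a member of $\mathcal S_{ik}$. A subsequential limit of these members lies in $\mathcal S$ and agrees with $fg$ on $X$. Hence $S=\mathcal S|_X$ is a compact semigroup with jointly continuous multiplication. In the same way, $\psi_e=\psi(\cdot,e)|_X$ belongs to $S$, and $\psi_{-e}=-\psi_e$.

Every compact topological semigroup contains an idempotent $p$ such that $pSp$ is a compact group [12]. Set

$$\Gamma=pSp,\qquad Y=p(X),\qquad\varphi(e)=p\,\psi_e\,p.$$

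All maps involved are odd. So $z=\varphi(-e)\varphi(e)^{-1}=-p$ is a central involution of $\Gamma$, and it acts on $Y$ as $-\mathrm{id}$.

If all transitions are $1$-Lipschitz, so are all elements of $\Gamma$. Their inverses also lie in $\Gamma$, so they are isometries of $Y$. ∎

**Lemma A.2.** *Let $N\ge18$, and let $H\le\mathrm{Spin}(N)$ be a closed subgroup with $-1\notin H$. Then $\dim\mathrm{Spin}(N)/H\ge N(N-6)/4$.*

**Proof.** The Lie algebra $\mathfrak h\subseteq\mathfrak{so}(N)$ contains no matrix of rank two. Such a matrix generates the rotations of a plane, and a full turn lifts to $-1$.

The algebra $\mathfrak h$ is the sum of its centre and its simple ideals, whose ranks total at most $N/2$. We show that each simple ideal $\mathfrak s$ of rank $k$ satisfies $\dim\mathfrak s/k\le N/2+2$.

- For type $A_k$, the ratio is $k+2$.
- For $G_2$, it is $7$.
- For $F_4,E_6,E_7,E_8$, the ratios are $13,13,19,31$. A nontrivial representation requires $N\ge26,27,56,248$, respectively.
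- For $B_k,C_k,D_k$, the ratio is at most $2k+1$. This suffices if $k\le5$ or $k\le N/4$.

It remains to exclude $B_k,C_k,D_k$ with $k\ge6$ and $N<4k$. The defining representation has dimension $2k$ or $2k+1$. Every other nontrivial irreducible representation has dimension at least $\min(2^{k-1},2k^2-k-1)\ge4k$. So $\mathbb C^N$ is one copy of the defining representation plus a trivial representation.

In type $C$ this is impossible, because that copy has no nondegenerate invariant symmetric form. In types $B$ and $D$ it gives $\mathfrak s=\mathfrak{so}(V)$ for a subspace $V\subseteq\mathbb R^N$, and this algebra contains matrices of rank two.

Therefore $\dim\mathfrak h\le(N/2)(N/2+2)$. Subtracting from $N(N-1)/2$ gives the claim. ∎

**Proof of Theorem 5.3.** It suffices to derive each inequality assuming that chains of the relevant kind have unbounded length. Take $\Gamma,Y,z,\varphi$ from Lemma A.1.

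*Part (b).* An odd isometry of $Y$ preserves $\|x-y\|$ and $\|x+y\|$, and hence inner products. So $\Gamma$ acts orthogonally on the span of $Y$, with $z=-I$. By Fact 3.1, $a(d)$ divides the dimension of this span, which lies between $1$ and $r$.

*Part (a), step 1: a Lie quotient.* Fix $y\in Y$, with stabiliser $H$. Since $z\notin H$, the complement of $Hz$ is a neighbourhood of the identity. By the Peter–Weyl theorem, it contains a closed normal subgroup $Z$ such that $\Gamma/Z$ is a Lie group. Then $z\notin HZ$, so $z$ moves the base point $o$ of the manifold $O=\Gamma/HZ$.

We claim that $b=\dim O$ is at most $r$. Choose $b$ one-parameter subgroups of $\Gamma/Z$ whose velocities at $o$ form a basis. One-parameter subgroups lift along surjections of compact groups [18]; call the lifts $\gamma_1,\dots,\gamma_b$. The continuous map

$$\mathbb R^b\to\mathbb R^r,\qquad t\mapsto\gamma_1(t_1)\cdots\gamma_b(t_b)\,y$$

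is injective near zero, because its composite with $\Gamma y\to O$ is. Invariance of domain gives $b\le r$.

*Step 2: a simple factor.* Project $\varphi$ to $\Gamma/Z$ and multiply it on the right by $\varphi(e_*)^{-1}$. It now takes values in the identity component, which therefore contains $z$. The universal cover of this component has the form $\mathbb R^l\times\prod_iG_i$, where each $G_i$ is compact, simple and simply connected.

Since $\mathbb S$ is simply connected, $\varphi$ has a lift $\tilde\varphi$. The element $\tilde z=\tilde\varphi(-e)\tilde\varphi(e)^{-1}$ lies in the discrete preimage of $z$. It is therefore independent of $e$ and central. Exchanging $e$ and $-e$ shows that $\tilde z^2=1$, so its component in $\mathbb R^l$ is trivial.

Because $\tilde z$ moves $o$, one of its other components does. We obtain a simple factor $G$, a central involution $\zeta\in G$ that moves $o$, and a continuous map $\chi:\mathbb S\to G$ with $\chi(-e)=\zeta\chi(e)$. Put $q=\dim(Go)\le r$. Fact 3.1 gives:

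$$\text{if }\zeta\text{ acts as }-I\text{ in a real representation of dimension }D,\text{ then }a(d)\mid D.\tag{2}$$

*Step 3: classification.* A compact, simple, simply connected group with a central involution falls into one of three cases.

1. **$G=E_7$.** The involution acts as $-I$ in a representation of real dimension $112$. This contradicts (2), since $a(d)\ge a(21)=2048$.

2. **$G$ is $SU(N)$, $Sp(N)$ or $\mathrm{Spin}(N)$, and $\zeta$ acts as $-I$ in the defining representation.** That representation has real dimension $D=2N$, $4N$ or $N$, and in each case $\dim G\ge D^2/8$. The group acts on $Go$ with finite kernel and preserves a Riemannian metric, so $\dim G\le q(q+1)/2$. Using (2) and $d\ge21$,
$$q\ge D/2-1\ge2^{d/2-2}-1\ge d^2/4.$$

3. **$G=\mathrm{Spin}(N)$ and $\zeta=-1$.** Fact 3.2 and (2) give $a(d)\mid a(N)$. Any four consecutive integers include a multiple of four, so the definition of $a$ forces $N\ge d-3\ge18$. If $d\equiv1\pmod8$, it forces $N\ge d$. The stabiliser of $o$ does not contain $-1$, so Lemma A.2 gives $q\ge N(N-6)/4$.

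Both possible cases give the stated bounds on $r\ge q$. ∎

### A.5 Reduction from ScaleGMN

**Proof of Proposition 6.1.** On hidden vertices, the initialisation is odd. For signs $q_x,q_y$, the rules of [1] require

$$\mathrm{MSG}(q_xx,q_yy,q_xq_ye)=q_x\mathrm{MSG}(x,y,e),\qquad\mathrm{UPD}(q_xx,q_xm)=q_x\mathrm{UPD}(x,m).$$

Edge representations transform with the factor $q_xq_y$.

Since the biases are zero, hidden vertices start at zero. Taking $q_x=q_y=-1$ gives $\mathrm{MSG}(0,0,e)=0$ and $\mathrm{UPD}(0,0)=0$. By induction, a hidden vertex of layer $\ell$ has representation zero before iteration $\ell$.

Applying the same permutation to every hidden layer fixes $\theta$, so all vertices of a layer have the same history. In the forward model, the history of layer $\ell$ and of its incoming edges up to iteration $t$ is determined by $e_\ell$ and by the history of layer $\ell-1$ up to iteration $t-1$. The history of the input vertex does not depend on $\theta$. Hence $h_1=F_1(e_1)$ and $h_\ell=F_\ell(h_{\ell-1},e_\ell)$, with continuous $F_\ell$.

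Flipping all signs in layer $\ell$ shows that $F_\ell$ is odd in $e$. For $\ell\ge2$, flipping layer $\ell-1$ gives $F_\ell(-h,-e)=F_\ell(h,e)$, so $F_\ell$ is also odd in $h$.

Likewise, the output vertex ends with a representation $G(h_n,e_{n+1})$, and flipping layer $n$ gives $G(h,-e)=G(-h,e)$. No other vertex depends on $e_{n+1}$. ∎

**Proof of Corollary 6.2.** For (a), apply Theorem 5.3(a) with width $rs$ and constant $K'=\max(K,2K/\varepsilon)$. For large $n$, condition (S3) must fail with this constant. Some inputs therefore give $\|h_n\|<\varepsilon/(2K)$. The two output representations then differ by at most $2K\|h_n\|<\varepsilon$. For (b), Theorem 5.1 supplies inputs with $h_n=0$. ∎
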